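\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{Higher-order algorithms for composite problems\\ without global model minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a nonconvex composite function $g(F)+h$, majorization methods of order $p$ approach stationarity at the rate $k^{-p/(p+1)}$. When $g$ is nonsmooth, this guarantee has two weaknesses. It concerns an auxiliary point that is located only to within $\Oc(k^{-1/(p+1)})$, and it requires a nearly global minimizer of a nonconvex model at every iteration. We first show that, with the same models and at the same rate, the iterates can be made to converge doubly exponentially fast to the nearly stationary point. Our main result then removes the global minimization. Let $h$ be convex and let $F$ be smooth with a fixed number $m$ of components. We reach a point within $\delta$ of an $\epsilon$-stationary point after $\Oc(\epsilon^{-(p+1)/p}\log^{1/p}(1/\epsilon))$ evaluations of $F$ and its derivatives and $\Oc(\epsilon^{-2-2m(p-1)/p})$ \emph{convex} subproblems, plus $\Oc(\log\log(1/\delta))$ of each. Neither bound depends on the dimension. We also prove that the second exponent must grow linearly with $m$.
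\end{abstract}

\section{Introduction}
We study the composite problem
\begin{equation}\label{eq:pb}
\min_{x\in\R^n} f(x):=g\big(F(x)\big)+h(x),
\end{equation}
where $F=(F_1,\dots,F_m)$ may be nonconvex, $g:\R^m\to\R$ is convex but may be nonsmooth, and $h$ is proper and lower semicontinuous. Finite min-max problems and exact penalty functions have this form. Call $x$ \emph{$\epsilon$-stationary} if $S_f(x):=\dist(0,\partial f(x))\le\epsilon$. Since $S_f$ can stay large along a sequence that converges to a minimizer, the appropriate goal is a point within a distance $\delta$ of an $\epsilon$-stationary point. The prox-linear method solves the convex subproblems
\[
\min_y\; g\big(F(x)+\nabla F(x)(y-x)\big)+h(y)+\tfrac{M}{2}\norm{y-x}^2
\]
and attains this goal, with $\delta=\Oc(\epsilon)$, in $\Oc(\epsilon^{-2})$ iterations \cite{DP}.

Nabou and Necoara \cite{NN} replace $F$ by a surrogate $s(\cdot\,;x)$ of order $p$, such as a regularized Taylor polynomial (see \cite{DN} for the convex case). Their algorithm GCHO is built on the subproblem
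\begin{equation}\label{eq:gcho}
\min_y\; g\big(s(y;x)\big)+h(y).
\end{equation}
Their main nonconvex result \cite[Theorem 2]{NN} is the bound $\min_{j\le k}S_f(y_j)=\Oc(k^{-p/(p+1)})$ for an auxiliary sequence $(y_j)$. It amounts to $\Oc(\epsilon^{-(p+1)/p})$ iterations with $\delta=\Oc(\epsilon^{1/p})$. The existence of $(y_j)$ is a hypothesis \cite[Assumption 2]{NN}. For general $g$, it is verified when \eqref{eq:gcho} is solved almost \emph{globally} on a ball \cite[Lemma 2]{NN}, and for $p\ge2$ this is a nonconvex program. The special case treated by duality in \cite[Lemma 3]{NN} is discussed in Remark~\ref{rem:dual}.

The exponent $(p+1)/p$ is optimal already for smooth unconstrained problems \cite{BGMST,CDHS}, where stationary points of the model suffice. If $g$ is the identity and $h$ is convex, Hamaguchi, Marumo and Takeda \cite{HMT} attain it with $\Oc(\epsilon^{-2})$ proximal steps. For nonsmooth convex $g$, Cartis, Gould and Toint \cite{CGT} obtain the same exponent for the decrease of the linearized model on a unit ball. That criterion does not imply that an $\Oc(\epsilon)$-stationary point is nearby (Example~\ref{ex:trap}). \emph{We know of no published method that, for nonsmooth $g$, approaches an $\epsilon$-stationary point with the optimal exponent by solving convex subproblems only.} We give such a method here.

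\medskip
\noindent\textbf{Contributions.} We improve \cite[Theorem 2]{NN} in two ways; see Table~\ref{tab}.

First, we keep its surrogates and its rate, and reduce the distance to the nearly stationary point from $\Oc(k^{-1/(p+1)})$ to $\Oc(2^{-(p+1)^k})$ after $2k$ iterations (Theorem~\ref{th:1}). That point is now the limit of the iterates. No growth or Kurdyka--{\L}ojasiewicz condition is needed.

Second, for smooth $F$, convex $h$, any $p\ge2$ and any fixed $m$, we dispense with both Assumption~2 of \cite{NN} and the nonconvex subproblems (Theorem~\ref{th:2}). Polynomially many convex subproblems give the optimal number of evaluations up to the factor $\log^{1/p}(1/\epsilon)$. Subexponentially many remove this factor. The method guesses the unknown Taylor remainder, which is a vector in $\R^m$, and compares the guesses on a hierarchy of length scales.

The degree of the polynomial is linear in $m$. Theorem~\ref{th:3} shows that this is unavoidable, even for $g=\max$ and randomized methods. Our algorithms need the Lipschitz constants as input, and the numerical constants are not optimized.

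\begin{table}[t]
\centering\small
\caption{Reaching distance $\delta$ from an $\epsilon$-stationary point when $g$ is nonsmooth and $m$ is fixed. In the last three rows, $\Oc(\log\log(1/\delta))$ is added to each count. The integer $J\ge1$ is arbitrary but fixed.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|l|}
\hline
 & evaluations & subproblems & distance $\delta$\\ \hline
\cite{DP} & $\Oc(\epsilon^{-2})$ & convex, $\Oc(\epsilon^{-2})$ & $\Oc(\epsilon)$\\ \hline
\cite{NN} & $\Oc(\epsilon^{-(p+1)/p})$ & nonconvex, global & $\Oc(\epsilon^{1/p})$\\ \hline
Theorem \ref{th:1} & $\Oc(\epsilon^{-(p+1)/p})$ & nonconvex, global & arbitrary\\ \hline
Theorem \ref{th:2}(a) & $\Oc(\epsilon^{-(p+1)/p}\log^{1/p}(1/\epsilon))$ & convex, $\Oc(\epsilon^{-2-2m(p-1)/p})$ & arbitrary\\ \hline
Theorem \ref{th:2}(b) & $\Oc(\epsilon^{-(p+1)/p})$ & convex, $\exp(\Oc(\epsilon^{-1/J}))$ & arbitrary\\ \hline
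\end{tabular}
\end{table}

Several ingredients come from earlier work. The norm penalty in our steps is that of Ekeland's principle \cite{Ek}, which Drusvyatskiy, Ioffe and Lewis \cite{DIL} applied to Taylor-like models. Gebken and Ulbrich \cite{GU} use superlinearly shrinking trust regions under a growth condition. Spending many proximal steps per evaluation is the strategy of \cite{HMT}. Our recursion is reminiscent of Savitch's reachability algorithm \cite{Sa}. The lower bound uses the chain technique of \cite{CDHS}, with a smoothed progress indicator in the spirit of \cite{ACDFSW}.

\section{Notations and preliminaries}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_\infty$ for the maximum norm and $B(x,r)$ for the closed Euclidean ball. The Taylor polynomial of order $q$ of $\phi$ at $x$ is $T_q^\phi(\cdot\,;x)$, taken componentwise for vector functions. If $D^q\phi$ is $L$-Lipschitz, Taylor's formula gives
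\begin{equation}\label{eq:tay}
|\phi(y)-T_q^\phi(y;x)|\le\frac{L\norm{y-x}^{q+1}}{(q+1)!},\qquad
\norm{\nabla\phi(y)-\nabla T_q^\phi(y;x)}\le\frac{L\norm{y-x}^{q}}{q!}.
\end{equation}
An \emph{evaluation} returns $F$ and its derivatives up to order $p$ at one point.

The symbol $\partial f$ denotes the limiting subdifferential, and $S_f(x)=\infty$ if $\partial f(x)=\emptyset$. For lower semicontinuous $f$, Fermat's rule and the sum rule with a Lipschitz term \cite[10.1 and 10.10]{RW} give
\begin{equation}\label{eq:fermat}
x\in\dom f\text{ is a local minimizer of } f+\epsilon\norm{\cdot-x}\quad\Longrightarrow\quad S_f(x)\le\epsilon .
\end{equation}

\section{Composite higher-order algorithms}
\begin{assumption}\label{as:1}
The function $f$ is proper and lower semicontinuous, and $f(x_0)-\inf f\le\Delta<\infty$.
\end{assumption}

Both of our algorithms use steps of one kind. Given an integer $q\ge1$ and $H,\epsilon>0$, put $\bar r=(\epsilon/(16H))^{1/q}$ and, for $i\ge0$,
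\begin{equation}\label{eq:par}
r_0=\frac{\bar r}{8},\qquad \eta_i=Hr_i^{q+1},\qquad r_{i+1}=\frac{2^{i+4}\eta_i}{\epsilon},\qquad \sigma_i=(1-2^{-i-1})\epsilon .
\end{equation}
Write $r_i=\bar r\,2^{-e_i}$, so that $e_0=3$ and $e_{i+1}=(q+1)e_i-i$. By induction $e_i\ge(q+1)^i+i+2$, and hence $e_{i+1}-e_i=qe_i-i\ge3$. With $\gamma_i:=\sigma_{i+1}-\sigma_i=2^{-i-2}\epsilon$ we obtain
\begin{equation}\label{eq:rel}
r_i\le\bar r\,2^{-(q+1)^i},\quad r_{i+1}\le\frac{r_i}{8},\quad \sum_{l>i}\eta_l\le\eta_i=\frac{\gamma_ir_{i+1}}{4},\quad \sigma_i+2\gamma_i=\epsilon .
\end{equation}

\begin{definition}
A point $x^+\in B(x,r_i)$ is an \emph{$i$-step} from $x\in\dom f$ if
\begin{equation}\label{eq:step}
f(x^+)+\sigma_i\norm{x^+-x}\le f(y)+\sigma_i\norm{y-x}+\eta_i\qquad\forall y\in B(x,r_i).
\end{equation}
The step is \emph{short} if $\norm{x^+-x}\le r_i/2$.
\end{definition}

\begin{lemma}\label{lem:basic}
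(i) Suppose that $|M-f|\le\eta_i/3$ on $B(x,r_i)\cap\dom f$, and that $x^+$ minimizes $M+\sigma_i\norm{\cdot-x}$ on this set to accuracy $\eta_i/3$. Then $x^+$ is an $i$-step from $x$.

(ii) A $0$-step that is not short satisfies $f(x^+)\le f(x)-\epsilon r_0/5$.
\end{lemma}
\begin{proof}
For (i), add the model errors at $x^+$ and at $y$ to the accuracy of the minimization. For (ii), take $y=x$ in \eqref{eq:step}. Here $\sigma_0\norm{x^+-x}\ge\epsilon r_0/4$, while $\eta_0\le\epsilon r_0/128$ by \eqref{eq:rel}.
\end{proof}

\subsection{Convergence to a nearly stationary point}
Because the penalty $\sigma_i$ increases, one short step forces all later steps to be short.

\begin{lemma}\label{lem:local}
Let Assumption~\ref{as:1} hold. Suppose that $z_{i+1}$ is an $i$-step from $z_i$ for every $i\ge0$, and that the first of these steps is short. Then all of them are short, and $(z_i)$ converges to a point $x_*\in\dom f$ with
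\[
\norm{z_i-x_*}\le\bar r\,2^{-(q+1)^i}\quad\forall i\ge0,\qquad f(y)\ge f(x_*)-\epsilon\norm{y-x_*}\quad\forall y\in B(x_*,r_0/4).
\]
In particular, $S_f(x_*)\le\epsilon$.
\end{lemma}
\begin{proof}
Suppose that step $i$ is short. Then $B(z_{i+1},r_i/2)\subseteq B(z_i,r_i)$, so \eqref{eq:step} and the triangle inequality give
\begin{equation}\label{eq:A}
f(z_{i+1})\le f(y)+\sigma_i\norm{y-z_{i+1}}+\eta_i\qquad\forall y\in B(z_{i+1},r_i/2).
\end{equation}
Every step, short or not, satisfies
\begin{equation}\label{eq:B}
f(z_{l+1})+\sigma_l\norm{z_{l+1}-z_l}\le f(z_l)+\eta_l .
\end{equation}
Add \eqref{eq:A} with $y=z_{i+2}$ to \eqref{eq:B} with $l=i+1$. This gives
\[
\gamma_i\norm{z_{i+2}-z_{i+1}}\le\eta_i+\eta_{i+1}\le\gamma_ir_{i+1}/2,
\]
so step $i+1$ is short. By induction all steps are short. Hence $z_i$ converges to some $x_*$, and $\norm{z_i-x_*}\le\sum_{l\ge i}r_l/2\le r_i$.

Now sum \eqref{eq:B} over $l>i$. Using $\sigma_l\ge\sigma_i$ and lower semicontinuity, we get
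\begin{equation}\label{eq:C}
f(x_*)+\sigma_i\norm{x_*-z_{i+1}}\le f(z_{i+1})+\eta_i .
\end{equation}
Given $y$ with $0<\norm{y-x_*}\le r_0/4$, choose $i$ such that $r_{i+1}/4<\norm{y-x_*}\le r_i/4$. Then $\norm{y-z_{i+1}}\le r_i/4+r_{i+1}\le r_i/2$. From \eqref{eq:A}, \eqref{eq:C} and \eqref{eq:rel},
\[
f(x_*)\le f(y)+\sigma_i\norm{y-x_*}+2\eta_i\le f(y)+(\sigma_i+2\gamma_i)\norm{y-x_*}=f(y)+\epsilon\norm{y-x_*}.
\]
The last assertion follows from \eqref{eq:fermat}.
\end{proof}

Suppose that models $M(\cdot\,;x)$ are available with
\begin{equation}\label{eq:model}
|M(y;x)-f(y)|\le\frac H3\norm{y-x}^{p+1}\qquad\forall x,y\in\dom f .
\end{equation}
This covers all the surrogates of \cite{NN}. Indeed, they satisfy $0\le s(y;x)-F(y)\le L_p^e\norm{y-x}^{p+1}/(p+1)!$ for a vector $L_p^e$, and their $g$ is nondecreasing with
\begin{equation}\label{eq:subhom}
g(u+tu')\le g(u)+tg(u')\qquad\forall t\ge0 .
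\end{equation}
Thus the objective of \eqref{eq:gcho} satisfies \eqref{eq:model} with $H=3g(L_p^e)/(p+1)!$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm E-GCHO}\\
Take the parameters \eqref{eq:par} with $q=p$, and set $i=0$. For $k\ge0$:
\begin{enumerate}
\item Let $x_{k+1}$ minimize $M(y;x_k)+\sigma_i\norm{y-x_k}$ on $B(x_k,r_i)\cap\dom f$ to accuracy $\eta_i/3$.
\item If $\norm{x_{k+1}-x_k}\le r_i/2$, increase $i$ by one.
\end{enumerate}}}
\end{center}

\begin{theorem}\label{th:1}
Let Assumption~\ref{as:1} and \eqref{eq:model} hold. Then the iterates of E-GCHO converge to a point $x_*$ with $S_f(x_*)\le\epsilon$. Moreover, there is $K\le40\Delta(16H)^{1/p}\epsilon^{-(p+1)/p}$ such that
\[
\norm{x_{K+i}-x_*}\le\bar r\,2^{-(p+1)^i}\qquad\forall i\ge0 .
\]
In particular, given $k\ge1$, the choice $\epsilon=(16H)^{1/(p+1)}(40\Delta/k)^{p/(p+1)}$ yields
\[
S_f(x_*)\le(16H)^{\frac1{p+1}}\Big(\frac{40\Delta}{k}\Big)^{\frac p{p+1}},\qquad
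\norm{x_{2k}-x_*}\le\Big(\frac{5\Delta}{2Hk}\Big)^{\frac1{p+1}}2^{-(p+1)^k}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(i), each iteration makes an $i$-step. By Lemma~\ref{lem:basic}(ii), the first short step is preceded by $K\le5\Delta/(\epsilon r_0)$ iterations, which is the stated bound. The induction in Lemma~\ref{lem:local} shows that $i$ increases at every later iteration. So that lemma applies to $z_i=x_{K+i}$. For the special choice of $\epsilon$ we have $K\le k$ and $\bar r=(5\Delta/(2Hk))^{1/(p+1)}$.
\end{proof}

\subsection{The same exponent with convex subproblems}\label{sec:convex}
Like \cite[Lemma 2]{NN}, Theorem~\ref{th:1} relies on nearly global minimization of a nonconvex model. We now remove this requirement for the following class.

\begin{assumption}\label{as:2}
Let $p\ge2$.
\begin{enumerate}
\item The function $g$ is convex with $|g(u)-g(u')|\le\norm{u-u'}_\infty$, and $h$ is proper, closed and convex.
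\item Each $F_i$ has an $L_1$-Lipschitz gradient and an $L_p$-Lipschitz $p$th derivative on $\R^n$, where $L_1,L_p>0$.
\end{enumerate}
\end{assumption}

A function $g$ with Lipschitz constant $\ell$ is brought to this form by passing to $g(\cdot/\ell)$ and $\ell F$. By monotonicity and \eqref{eq:subhom}, every outer function allowed in \cite{NN} is Lipschitz with $\ell=g(1,\dots,1)$. Some bound on $L_1$ is needed: without one, the number of proximal steps of a deterministic method has no uniform bound, even when $g$ is the identity \cite{HMT}.

The next example shows why solving the model locally is not enough.

\begin{example}\label{ex:trap}
Let $f(x)=\max\{-tx,\,-t^2-x^2\}$ on $\R$, with $t>0$ small. The second component is never active, so $S_f\equiv t$. Yet the linearized model at $0$ can decrease by at most $t^2$. Moreover, adding $2t^2$ to the second component creates a strict local minimizer. Thus errors of order $\epsilon^2$ in the \emph{values} of $F$ can trap a local solver where no $\epsilon$-stationary point exists. At the step length $\epsilon^{1/p}$ required by the optimal rate, the Taylor error is of order $\epsilon^{(p+1)/p}\gg\epsilon^2$.
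\end{example}

\begin{remark}\label{rem:dual}
For $p=2$, $g=\max$ and $h=0$, a dual method for solving \eqref{eq:gcho} globally is proposed in \cite[Lemma 3]{NN}. Its proof assumes that the dual supremum is attained, and this can fail. Take $F_{1,2}(x)=\pm x+2\cos x-2$, the centre $0$ and regularization constants equal to $6$. The model $|x|-x^2+|x|^3$ has minimum $0$, whereas the dual supremum is $-4/27$ and is not attained.
\end{remark}

In the rest of this subsection we use the parameters \eqref{eq:par} with $q=1$ and $H=3L_1$. Thus $r_0=\epsilon/(384L_1)$ and $\eta_i/3=L_1r_i^2$. For $x\in\dom h$, let $\mathcal P_i(x,u,A)$ be a feasible point that solves the convex subproblem
\begin{equation}\label{eq:sub}
\min_{y\in B(x,r_i)}\;g\big(u+A(y-x)\big)+h(y)+\sigma_i\norm{y-x}
\end{equation}
to accuracy $L_1r_i^2$, computed by a fixed deterministic rule. Choose integers $b\ge2$ and $J\ge0$, and set $\rho_j=b^jr_0$ and $\lambda=L_p\rho_J^p$. We require
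\begin{equation}\label{eq:cond}
(J+1)\lambda\le\frac{\epsilon}{1536}=\frac{L_1r_0}{4}.
\end{equation}

After an evaluation at a point $a\in\dom h$, define
\[
T=T_p^F(\cdot\,;a),\qquad E=F-T,\qquad \Phi(y,v)=g\big(T(y)+v\big)+h(y).
\]
The remainder $E$ is unknown, and $v\in\R^m$ serves as a guess for its value. By \eqref{eq:tay}, each component of $E$ has a gradient of norm at most $\lambda$ on $B(a,\rho_J)$. Hence, for $x,y\in B(a,\rho_J)\cap\dom h$,
\begin{equation}\label{eq:lip}
\norm{E(y)-E(x)}_\infty\le\lambda\norm{y-x},\qquad |\Phi(y,v)-f(y)|\le\norm{v-E(y)}_\infty .
\end{equation}
The following procedure uses $T$, but no further evaluation of $F$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Procedure $\Sc_j(x,v)$, for $0\le j\le J$}\\
Set $\Sc_0(x,v)=\mathcal P_0\big(x,T(x)+v,\nabla T(x)\big)$. To compute $\Sc_{j+1}(x,v)$:
\begin{enumerate}
\item List all sequences $v_1,\dots,v_b$ with
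\[
v_1\in v+\lambda\rho_j\{1-b,3-b,\dots,b-1\}^m,\qquad v_{t+1}\in v_t+\lambda\rho_j\{-1,1\}^m .
\]
\item For each sequence, put $y_0=x$ and $y_t=\Sc_j(y_{t-1},v_t)$ for $t=1,\dots,b$.
\item Return the endpoint $y_b$ with the least value of $\Phi(y_b,v)$, breaking ties by a fixed order.
\end{enumerate}}}
\end{center}

By induction, $\Sc_j(x,v)\in B(x,\rho_j)\cap\dom h$ for every $x\in\dom h$ and every $v$. Sequences with a common prefix share their computations. So one call of $\Sc_{j+1}$ makes at most
\[
b^m\sum_{t=0}^{b-1}2^{mt}\le W:=2\,b^m\,2^{m(b-1)}
\]
calls of $\Sc_j$, and one call of $\Sc_j$ solves at most $W^j$ convex subproblems.

\begin{definition}
A call $(j,x,v)$ is \emph{valid} if
\[
x\in\dom h,\qquad\norm{x-a}+\rho_j\le\rho_J,\qquad\norm{v-E(x)}_\infty\le\lambda\rho_j .
\]
It is \emph{successful} if $f(\Sc_j(x,v))\le f(x)-c_j\rho_j$, where $c_j=\epsilon/5-4\lambda j$.
\end{definition}

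The call $(J,a,0)$ is valid because $E(a)=0$. By \eqref{eq:cond} we have $c_J\ge\epsilon/6$.

\begin{lemma}\label{lem:base}
If $(0,x,v)$ is valid and unsuccessful, then $\Sc_0(x,v)$ is a short $0$-step from $x$.
\end{lemma}
\begin{proof}
For $y\in B(x,r_0)$, the vector $F(y)-T(x)-v-\nabla T(x)(y-x)$ equals
\[
\big[F(y)-F(x)-\nabla F(x)(y-x)\big]+\big[E(x)-v\big]+\nabla E(x)(y-x).
\]
By \eqref{eq:tay} and \eqref{eq:cond}, its maximum norm is at most $\frac12L_1r_0^2+2\lambda r_0\le L_1r_0^2=\eta_0/3$. By Lemma~\ref{lem:basic}(i), $\Sc_0(x,v)$ is a $0$-step. If it were not short, the call would be successful by Lemma~\ref{lem:basic}(ii).
\end{proof}

The procedure cannot recognize the correct sequence of guesses. The point of the next lemma is that it can still compare the endpoints, with an error proportional to the current length scale.

\begin{lemma}\label{lem:down}
Let $(j+1,x,v)$ be valid and unsuccessful, and let $F(x)$ be known. With at most $b-1$ evaluations and $b-1$ calls of $\Sc_j$, one can find a valid unsuccessful call $(j,x',v')$ for which $F(x')$ is known.
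\end{lemma}
\begin{proof}
We first select a sequence from the list whose calls are all valid. Every number in $[-b,b]$ is within $1$ of the set $\{1-b,3-b,\dots,b-1\}$. Since $\norm{v-E(x)}_\infty\le b\lambda\rho_j$, some admissible $v_1$ satisfies $\norm{v_1-E(y_0)}_\infty\le\lambda\rho_j$. Suppose that $\norm{v_t-E(y_{t-1})}_\infty\le\lambda\rho_j$. Then $\norm{v_t-E(y_t)}_\infty\le2\lambda\rho_j$ by \eqref{eq:lip}, so some admissible $v_{t+1}$ satisfies $\norm{v_{t+1}-E(y_t)}_\infty\le\lambda\rho_j$. In addition,
\[
\norm{y_{t-1}-a}+\rho_j\le\norm{x-a}+t\rho_j\le\rho_J\qquad(1\le t\le b).
\]
Hence the $b$ calls $(j,y_{t-1},v_t)$ are valid.

Suppose that all of them are successful. Then $f(y_b)\le f(x)-c_j\rho_{j+1}$. Every endpoint $y$ compared by the procedure lies in $B(x,\rho_{j+1})$, so \eqref{eq:lip} gives
\[
|\Phi(y,v)-f(y)|\le\norm{v-E(x)}_\infty+\norm{E(x)-E(y)}_\infty\le2\lambda\rho_{j+1}.
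\]
The returned point therefore satisfies
\[
f\big(\Sc_{j+1}(x,v)\big)\le f(y_b)+4\lambda\rho_{j+1}\le f(x)-c_{j+1}\rho_{j+1},
\]
contrary to the hypothesis. So one of the $b$ calls is unsuccessful.

To find it, proceed for $t=1,\dots,b-1$ as follows. Choose $v_t$ from the known value $E(y_{t-1})$, compute $y_t$, evaluate $F$ at $y_t$, and stop if the call is unsuccessful. If this never happens, choose $v_b$ from $E(y_{b-1})$. The last call must then be unsuccessful.
\end{proof}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm C-GCHO}\\
Evaluate $F$ at $x_0$.
\begin{enumerate}
\item For $k\ge0$, put $a=x_k$, compute $\Sc_J(a,0)$ and evaluate $F$ there. If $(J,a,0)$ is successful, set $x_{k+1}=\Sc_J(a,0)$. Otherwise keep this $a$ and go to Step 2.
\item Apply Lemma~\ref{lem:down} $J$ times to obtain a valid unsuccessful call $(0,z_0,v)$. Set $z_1=\Sc_0(z_0,v)$.
\item For $i\ge1$, set $z_{i+1}=\mathcal P_i\big(z_i,F(z_i),\nabla F(z_i)\big)$.
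\end{enumerate}}}
\end{center}

\begin{theorem}\label{th:2}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Suppose that
\[
\kappa:=L_1L_p^{-1/p}\epsilon^{-(p-1)/p}\ge1,\qquad 0<\delta\le\epsilon/(4L_1).
\]
Put $\Lambda=\log_2(1536\kappa)$ and $I=\lceil\log_2\log_2(\epsilon/(L_1\delta))\rceil$. For any $b,J$ satisfying \eqref{eq:cond}, the points $z_i$ of C-GCHO converge to a point $x_*$ with
\[
S_f(x_*)\le\epsilon,\qquad\norm{z_I-x_*}\le\delta .
\]
\begin{enumerate}
\item[(a)] Let $b=2$ and let $J$ be the largest integer satisfying \eqref{eq:cond}. Then computing $z_I$ takes at most
\[
480\,\Delta\,(\Lambda L_p)^{1/p}\,\epsilon^{-\frac{p+1}{p}}+\Lambda+I
\]
evaluations, and at most
\[
\big(2304\,L_1\Delta\,\epsilon^{-2}+768\,\kappa\big)(384\,\kappa)^{2m}+I
\]
convex subproblems \eqref{eq:sub}.
\item[(b)] Fix $J\ge1$ and let $b$ be the largest integer satisfying \eqref{eq:cond}. As $\epsilon\to0$ with $m,p,J,L_1,L_p,\Delta$ fixed, computing $z_I$ takes $\Oc(\epsilon^{-(p+1)/p})+I$ evaluations and $\exp(\Oc(\epsilon^{-1/J}))+I$ convex subproblems.
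\end{enumerate}
None of these bounds depends on $n$.
\end{theorem}
\begin{proof}
Each successful iteration of Step 1 lowers $f$ by at least $\epsilon\rho_J/6$. Hence the number $K$ of such iterations satisfies
\begin{equation}\label{eq:K}
K\le\frac{6\Delta}{\epsilon\rho_J}.
\end{equation}
By Lemma~\ref{lem:base}, $z_1$ is a short $0$-step from $z_0$. For $i\ge1$, the linearization error on $B(z_i,r_i)$ is at most $L_1r_i^2/2$, so $z_{i+1}$ is an $i$-step by Lemma~\ref{lem:basic}(i). Lemma~\ref{lem:local} gives $z_i\to x_*$, $S_f(x_*)\le\epsilon$ and $\norm{z_I-x_*}\le(\epsilon/L_1)2^{-2^I}\le\delta$.

Step 1 uses $K+2$ evaluations, counting the one at $x_0$, and at most $(K+1)W^J$ subproblems. Step 2 uses at most $(b-1)J$ evaluations and $1+(b-1)\sum_{j<J}W^j\le W^J$ subproblems. Step 3 uses $I-1$ of each to reach $z_I$. The totals are therefore at most
\begin{equation}\label{eq:tot}
K+(b-1)J+1+I\ \text{ evaluations}\qquad\text{and}\qquad(K+2)W^J+I\ \text{ subproblems}.
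\end{equation}
Condition \eqref{eq:cond} can be written as $1536(J+1)b^{pJ}\le(384\kappa)^p$. It holds for $J=0$, and it implies $b^J\le384\kappa$.

(a) Here $J+2\le\Lambda$. Maximality of $J$ gives $(J+2)L_p(2\rho_J)^p>\epsilon/1536$. Since $1536^{1/p}\le40$, we get $1/\rho_J\le80(\Lambda L_p/\epsilon)^{1/p}$. Together with \eqref{eq:K} and \eqref{eq:tot}, this bounds the evaluations. For the subproblems, use $W^J=2^J\,2^{2mJ}$, $2^J\le384\kappa$ and $K2^J\le6\Delta/(\epsilon r_0)=2304L_1\Delta\epsilon^{-2}$.

(b) For small $\epsilon$ we have $b\ge\max\{2,J\}$, and so $(b+1)^J\le3b^J$. Maximality of $b$ gives $(J+1)L_p(3\rho_J)^p>\epsilon/1536$, whence $K\le720\Delta((J+1)L_p)^{1/p}\epsilon^{-(p+1)/p}$. Moreover, $(b-1)J+1\le b^J\le384\kappa=\Oc(\epsilon^{-1})$ and $\log W=\Oc(mb)=\Oc(\epsilon^{-1/J})$. Now apply \eqref{eq:tot}.
\end{proof}

When $g=\max$ and $h$ is polyhedral, \eqref{eq:sub} is a second-order cone program. Its data $T(x)$ and $\nabla T(x)$ cost $\Oc(mn^p)$ operations. So for fixed $m$ and $p$, part (a) reduces these min-max problems to polynomially many cone programs of polynomial size.

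\subsection{Dependence on the number of components}
We finally show that the exponent of $1/\epsilon$ in the number of subproblems cannot be independent of $m$. Consider methods that know $g$ and $\dom h$, may evaluate $F$ anywhere, and access $h$ through \emph{convex calls}. In such a call, the method chooses any closed strongly convex function $\omega$ whose domain meets $\dom h$. It receives the minimizer of $h+\omega$, together with the value and the subdifferential of $h$ at that point.

This model includes value, subgradient and proximal oracles. It also includes \eqref{eq:sub}, because adding $L_1\norm{y-x}^2$ to that objective stays within the permitted accuracy.

\begin{theorem}\label{th:3}
Let $p\ge2$, $0<\gamma<\frac{p-1}{p(p+1)}$ and $\beta=\frac{p-1}{p}-(p+1)\gamma$. Let $m$ be even, with $\beta(m-2)\ge16$. For every sufficiently small $\epsilon$ there is a distribution on finitely many problems \eqref{eq:pb} with the following properties.
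\begin{enumerate}
\item The problems share the dimension, $\dom h$, $g=\max$ and $x_0=0$. They satisfy Assumptions~\ref{as:1} and~\ref{as:2} with $L_1=L_p=\Delta=1$.
\item Consider any randomized method that makes at most $\epsilon^{-(p+1)/p-\gamma}$ evaluations and at most $\epsilon^{4-\beta(m-2)/4}$ convex calls. With probability at least $1/2$, its output is at distance more than $1$ from every $\epsilon$-stationary point.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Hence, for large fixed $m$, the evaluation bound of Theorem~\ref{th:2}(a) costs $\epsilon^{-\Theta(m)}$ convex subproblems. We do not know whether the factor $\Lambda^{1/p}$ can be removed while keeping their number polynomial.

\section{Appendix}
\begin{proof}[Proof of Theorem~\ref{th:3}]
The notation of this proof is independent of that of Section~\ref{sec:convex}. Implied constants depend only on $p,\gamma,m$, and $\epsilon$ is small in terms of these.

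\medskip\noindent\emph{Step 1: the problems.} Put $d=m/2$ and $\theta=1/p+\gamma$, so that $1/p<\theta<1$. Let
\[
\alpha=8\epsilon,\quad \tau=2\alpha,\quad N=2\lceil\epsilon^{-1-\theta}\rceil,\quad \rho=\frac1{4\alpha N},\quad R=8\sqrt N\rho,\quad \eta=c\rho^{p+1},\quad \vartheta=\frac{8\alpha\tau}{\eta},
\]
where the constant $c>0$ is fixed in Step 2. Then $\rho\asymp\epsilon^\theta$, $\vartheta\asymp\epsilon^\beta$ and $4\tau\le\rho$.

For a unit vector $s\in\R^d$ define the cap
\[
C(s)=\{w\in\R^d:\ \norm w\le\eta,\ \langle s,w\rangle\ge(1-\vartheta)\eta\}.
\]
It lies in $B(\eta s,\eta\sqrt{2\vartheta})$. A maximal $3\sqrt\vartheta$-separated subset of the unit sphere has $\Omega(\vartheta^{-(d-1)/2})$ elements, and their caps are disjoint. From it we form $N$ disjoint groups of equal size $P=\Omega(\epsilon^{-\beta(m-2)/4}/N)$.

The variables are $(x,w)\in\R^{Nn_0}\times\R^d$, where $x$ consists of $N$ blocks of size $n_0$, and $n_0$ is fixed in Step 4. Draw $s_j$ uniformly from group $j$, and draw $v_j$ uniformly from the coordinate vectors of block $j$. All draws are independent. Write $x_{(j)}=\langle v_j,x\rangle$.

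Let $\psi(0)=0$, and let $\psi'$ be the continuous function that equals $0$ on $[-\tau,\tau]\cup[2\rho,\infty)$, equals $-\alpha$ on $(-\infty,-2\tau]\cup[2\tau,\rho]$, and is affine on the three remaining intervals. On $D=\{\norm x\le R,\ \norm w\le\eta\}$ define
\[
h(x,w)=\tfrac14\norm x^2+\sum_{j=1}^N\psi(x_{(j)})+\max\{0,\ell_1,\dots,\ell_N\},\qquad
\ell_j=\tfrac12\big(\langle s_j,w\rangle-\eta\big)+\alpha(3\tau-x_{(j)}),
\]
and set $h=+\infty$ outside $D$. Since $\psi''\ge-\alpha/\tau=-1/2$ almost everywhere, $h$ is convex. On $D$ we have
\begin{equation}\label{eq:cap}
w\notin C(s_j)\quad\Longrightarrow\quad\ell_j<-\alpha(\tau+x_{(j)}).
\end{equation}

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Put
\[
\varphi_j=\chi(x_{(j)}/\rho)^2,\quad \Sigma_j=\sum_{i\le j}\varphi_i,\quad \Theta_j=\chi(\Sigma_{j-1})-\chi(\Sigma_j),\quad
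\pi(x)=\chi\Big(\frac{\norm x^2}{4R^2}\Big)\sum_{j=1}^N\Theta_j(x)s_j .
\]
We have $\Theta_j\ge0$ and $\sum_j\Theta_j\le1$, so $\norm{\pi}\le1$. The $m=2d$ components of $F$ are the functions $\pm\sqrt d\,(w_i-\eta\pi_i(x))-\frac14\norm x^2$. Thus, on $D$,
\[
f(x,w)=\sqrt d\,\norm{w-\eta\pi(x)}_\infty+\sum_j\psi(x_{(j)})+\max\{0,\ell_1,\dots,\ell_N\}.
\]

\medskip\noindent\emph{Step 2: the constants.} We have $f(0,0)\le\sqrt d\,\eta\le1/2$ and $f\ge-2\alpha\rho N=-1/2$. So we may take $\Delta=1$.

Fix $x$ and a unit vector $u$, and let a superscript $(k)$ denote the $k$th derivative at $x$ along $u$, for $0\le k\le p+1$. Let $j_0\le N$ be the largest index with $\Sigma_{j_0-1}(x)\le1$. Then $\Sigma_{j_0}(x)\le2$, and $\Theta_j$ vanishes near $x$ for $j>j_0$. We claim that
\[
\sum_{j\le j_0}|\varphi_j^{(k)}|=\Oc(\rho^{-k}).
\]
This is clear for $k=0$. For $k=1$, use $|\varphi_j^{(1)}|=\Oc(\sqrt{\varphi_j}\,|u_{(j)}|/\rho)$ and the Cauchy--Schwarz inequality. For $k\ge2$, use $|\varphi_j^{(k)}|=\Oc(|u_{(j)}|^k\rho^{-k})$ and $\sum_ju_{(j)}^2\le1$.

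Now write $\Theta_j=-\varphi_j\int_0^1\chi'(\Sigma_{j-1}+t\varphi_j)\,dt$. By the claim and the chain rule, the $k$th derivative of the integral is $\Oc(\rho^{-k})$, uniformly in $j\le j_0$. The Leibniz rule and the claim then give $\sum_j|\Theta_j^{(k)}|=\Oc(\rho^{-k})$. The cutoff factor in $\pi$ has $k$th derivative $\Oc(R^{-k})$, and $R\ge\rho$. Hence $\norm{D^k\pi_i}=\Oc(\rho^{-k})$.

For a small enough $c$, the derivatives of order $p+1$ of the components of $F$ therefore have norm at most $1$. Their Hessians have norm at most $\frac12+\Oc(\rho^{p-1})\le1$. This proves the first assertion.

\medskip\noindent\emph{Step 3: every $\epsilon$-stationary point has $x_{(j)}>\rho$ for all $j$.} Let $(\xi_x,\xi_w)\in\partial f(x,w)$ have norm at most $\epsilon$. Since $F$ is smooth, $g$ is finite and convex, and $h$ is closed and convex, we have $\partial f=\nabla F^T\partial g(F)+\partial h$ \cite[10.6 and 10.9]{RW}. Therefore
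\[
\xi_w=u+\tfrac12\sum_j\mu_js_j+\nu,\qquad
\xi_x=-\eta\nabla\pi(x)^Tu-\sum_ja_jv_j+tx,\qquad a_j:=\alpha\mu_j-\psi'(x_{(j)})\ge0 .
\]
Here $u\in\sqrt d\,\partial\norm{\cdot}_\infty(w-\eta\pi(x))$. The $\mu_j$ are the weights of the $\ell_j$ in a convex combination of the active terms of $\max\{0,\ell_1,\dots,\ell_N\}$. The vector $\nu$ is normal to $B(0,\eta)$ at $w$. Finally $t\ge0$, and $t=0$ unless $\norm x=R$.

Put $y=w-\eta\pi(x)$. Then $\langle u,y\rangle=\sqrt d\,\norm y_\infty\ge\norm y$ and $\langle\nu,y\rangle\ge0$. Hence $\epsilon\norm y\ge\langle\xi_w,y\rangle\ge\norm y/2$, which forces $w=\eta\pi(x)$.

Next, $\norm{\eta\nabla\pi(x)^Tu}=\Oc(\rho^p)\le\epsilon$ because $\theta>1/p$. Thus
\[
\Big\lVert\sum_ja_jv_j-tx\Big\rVert\le2\epsilon=\frac\alpha4,\qquad\text{and so}\qquad tR\le\norm a+\frac\alpha4 .
\]
If $x_{(j)}\ge2\rho$, then $\psi'(x_{(j)})=0$ and $\ell_j<0$, so $a_j=0$. It follows that $\sum_ja_jx_{(j)}\le2\rho\sqrt N\norm a=R\norm a/4$. Taking the inner product of $\sum_ja_jv_j-tx$ with $\sum_ja_jv_j$ gives $\norm a\le\alpha/4+tR/4$. Combined with the bound on $tR$, this yields $\norm a\le5\alpha/12<\alpha$.

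In particular, $\psi'(x_{(j)})>-\alpha$. So for each $j$, either $|x_{(j)}|<2\tau$ or $x_{(j)}>\rho$. Suppose that the first case occurs, and let $j$ be the least such index. Then $\varphi_i=0$ for $i<j$ and $\varphi_j=1$, so $w=\eta s_j$ and $\ell_j>\alpha\tau$. For $i\ne j$ we have $w\notin C(s_i)$, and \eqref{eq:cap} gives $\ell_i<\alpha\tau$. Thus $\mu_j=1$ and $a_j\ge\alpha$, a contradiction.

\medskip\noindent\emph{Step 4: each evaluation reveals only one pair $(v_j,s_j)$.} Fix the random seed of the method, and let $Q=\epsilon^{4-\beta(m-2)/4}$. We may assume that the output lies in $D$, since projecting onto $D$ does not increase the distance to any point of $D$.

Define $F^t$ and $h^t$ by keeping only the indices $j\le t$ in the sum defining $\pi$, and in the sum and the maximum defining $h$. These functions depend only on $(v_j,s_j)_{j\le t}$, and $h^t$ is convex. Consider a simulated run in which the $t$th evaluation is answered from $F^t$, and convex calls made after exactly $t$ evaluations are answered from $h^t$. On histories that it would never meet, the method is extended arbitrarily within its budgets.

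The \emph{visited} points are the evaluation points with $\norm x\le2R$, the returned minimizers and the output. There are at most $Q+N$ of them. Call $j$ \emph{exposed} if, while fewer than $j$ evaluations have been answered, a visited point has $|x_{(j)}|\ge\tau$ or a returned minimizer has $w\in C(s_j)$. This part of the simulated run is independent of $(v_j,s_j)$. At a visited point, at most $4R^2/\tau^2$ coordinates of $x$ have modulus at least $\tau$, and $w$ lies in at most one cap. Hence
\[
\Pr\{\text{some index is exposed}\}\le\frac{4N(Q+N)R^2}{\tau^2n_0}+\frac{NQ}{P}.
\]
The last term is $\Oc(N^2\epsilon^4)=o(1)$. Choose $n_0$ so large that the sum is at most $1/2$.

Suppose that no index is exposed. At the $t$th evaluation point, either $\norm x>2R$ or $|x_{(t)}|<\tau$. In the first case the cutoff vanishes nearby. In the second case $\varphi_t=1$ nearby, so $\Theta_j=0$ nearby for all $j>t$. In both cases $F=F^t$ near that point.

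At a minimizer returned after $t$ evaluations, $|x_{(j)}|<\tau$ and $w\notin C(s_j)$ for all $j>t$. By \eqref{eq:cap} and the definition of $\psi$, we have $h=h^t$ near that point. It is therefore a local minimizer of $h+\omega$, and by strong convexity the unique global one.

Thus the simulated run coincides with the true run. The method makes at most $N/2$ evaluations, so its output has $|x_{(j)}|<\tau$ for all $j>N/2$. By Step 3, its distance to every $\epsilon$-stationary point is at least $(\rho-\tau)\sqrt{N/2}\asymp\epsilon^{(\theta-1)/2}$, which exceeds $1$. Averaging over the seed completes the proof.
\end{proof}

\end{document}
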